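\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]
\DeclareMathOperator{\argmin}{argmin}
\DeclareMathOperator{\grad}{grad}

\begin{document}

\title{A Short Proof of the Local Convergence of the Proximal Point Method for Max-Type Functions on Hadamard Manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A short, self-contained proof is given of the theorem of Bento, Ferreira and Oliveira on the proximal point method for a maximum of continuously differentiable functions on a Hadamard manifold. All its conclusions are obtained under the original hypotheses: the method is well defined, its cluster points are stationary and, under the additional assumptions of that theorem, it converges to a minimizer. The proof works with the inequality that defines a proximal step. It needs no subdifferential calculus and no continuity property of the generalized directional derivative.
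\end{abstract}

\section{Introduction}
Many optimization algorithms carry over from Euclidean space to Riemannian manifolds, where a suitable metric can make a nonconvex problem convex; see \cite{CFLN}. One of them is the proximal point method of Martinet \cite{Martinet} and Rockafellar \cite{Rockafellar}. For the problem of minimizing a function $f:M\to\mathbb{R}$ on a Hadamard manifold $M$ with distance $d$, it reads
\begin{equation}\label{eq:ppm}
p^{k+1}:=\argmin_{p\in M}\left\{f(p)+\frac{\lambda_k}{2}d^2(p,p^k)\right\},\qquad k=0,1,\ldots,
\end{equation}
where $\lambda_k>0$. Ferreira and Oliveira \cite{FO} proved its convergence for convex $f$. In Euclidean space, Spingarn \cite{Spingarn} treated lower-$C^2$ functions, and Kaplan and Tichatschke \cite{KT} treated maxima of continuously differentiable functions. Bento, Ferreira and Oliveira studied such maxima on Hadamard manifolds, first for finite families \cite{BFOfinite} and then for families indexed by a compact set \cite{BFO}. Related convergence results rest on other hypotheses, such as quasiconvexity \cite{KM,PO} or the Kurdyka--{\L}ojasiewicz inequality \cite{ABLS,BCO}.

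Our aim is to simplify the proof of the main theorem of \cite{BFO}, stated below as Theorem~\ref{th:main}. The original proof, which is the only one we know, obtains stationarity as a limit of subgradient inclusions. To do so it shows that $d(p^{k+1},p^k)\to0$, proves a sum rule, and proves that the generalized directional derivative is upper semicontinuous on the tangent bundle. It quotes the facts that geodesically convex functions are locally Lipschitz and that their convex and generalized subdifferentials agree, and it refers to \cite{BFOfinite} for the proofs of four lemmas and a corollary. The recent analysis of a related method in \cite[Theorem~3.4]{ABLS} also takes a limit of subgradient inclusions.

None of these results is assumed here. We pass to the limit in the inequality defining \eqref{eq:ppm} and differentiate only afterwards. A cluster point then turns out to solve its own proximal subproblem, so tangent vectors at different iterates never have to be compared. Two elementary observations about minimizers, Proposition~\ref{pr:growth} and Lemma~\ref{le:fermat}, replace the nonsmooth analysis. The first gives both the uniqueness of the iterates and their convergence. The second gives both stationarity and the arrival of the iterates in the region where $f$ is convex.

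The individual devices have precedents. The passage to the limit is used by Razaviyayn, Hong and Luo \cite[Theorem~1]{RHL} for upper-bound minimization in Euclidean space. Closest to our setting, Khatibzadeh and Mohebbi \cite[Theorems~3.4 and~3.7]{KM} use it to identify the limit of a convergent proximal sequence for a quasiconvex, weakly convex function on a Hadamard space. Our last step is the Fej\'er argument of the convex case \cite{FO}, in the subgradient-free form known from metric spaces \cite{AGS,Bacak}. The convexification of the subproblems, and the plan of first reaching the convex level set, come from \cite{BFOfinite,BFO}. Our contribution is to show that these elementary arguments suffice for the whole theorem.

Section~\ref{sec:not} fixes the notation and states the textbook geometry on which the proof relies. Sections~\ref{sec:conv} and~\ref{sec:dd} each contain one of the two observations. The theorem is stated and proved in Section~\ref{sec:ppm} and illustrated in Section~\ref{sec:ex}. Section~\ref{sec:fin} records some by-products of the proof.

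\subsection{Notation and terminology}\label{sec:not}
Throughout, $M$ is a finite-dimensional \emph{Hadamard manifold}, that is, a complete, simply connected Riemannian manifold with nonpositive sectional curvature. Geodesics denoted by $\gamma$ have unit speed. We write $B(x,r)$ for an open ball and $P_{xy}$ for parallel transport along the geodesic from $x$ to $y$. For $f:M\to\mathbb{R}$, $a\in\mathbb{R}$ and $p\in M$, put
\[
f^*:=\inf_M f,\qquad L_f(a):=\{x\in M: f(x)\le a\},\qquad \rho_p:=\tfrac12 d^2(\cdot,p).
\]
The following facts are the Hopf--Rinow, Cartan--Hadamard and Hessian comparison theorems; see \cite{doCarmo,Sakai}.

\begin{theorem}\label{th:geom}
Closed bounded subsets of $M$ are compact. For each $p\in M$, the map $\exp_p$ is a diffeomorphism and $\|\exp_p^{-1}x\|=d(p,x)$. The function $\rho_p$ is smooth, $\grad\rho_p(x)=-\exp_x^{-1}p$, and $(\rho_p\circ\gamma)''\ge1$ for every geodesic $\gamma$.
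\end{theorem}

\section{Convexity in Hadamard manifolds}\label{sec:conv}
A set $C\subset M$ is \emph{convex} if it contains the geodesic segment between any two of its points. One definition covers weak, ordinary and strong convexity of functions.

\begin{definition}
Let $C$ be convex and $\sigma\in\mathbb{R}$. A real function $g$ is $\sigma$-convex on $C$ if $t\mapsto g(\gamma(t))-\sigma t^2/2$ is convex for every geodesic segment $\gamma$ in $C$. When $\sigma=0$ we say that $g$ is convex on $C$.
\end{definition}

\begin{remark}\label{re:rules}
A pointwise maximum of $\sigma$-convex functions is $\sigma$-convex. By Theorem~\ref{th:geom}, $\rho_p$ is $1$-convex. Hence balls are convex, and if $g$ is $\sigma$-convex on $C$ and $\lambda\ge 0$, then $g+\lambda\rho_p$ is $(\sigma+\lambda)$-convex on $C$.
\end{remark}

\begin{proposition}\label{pr:growth}
If $g$ is $\sigma$-convex on $C$ and $x\in C$ minimizes $g$ over $C$, then
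\[
g(x)+\frac{\sigma}{2}d^2(z,x)\le g(z),\qquad z\in C.
\]
\end{proposition}
\begin{proof}
Let $r:=d(x,z)>0$, let $\gamma:[0,r]\to C$ join $x$ to $z$, and put $h(t):=g(\gamma(t))-\sigma t^2/2$. Since $h$ is convex and $g(\gamma(t))\ge g(x)$,
\[
\frac{h(r)-h(0)}{r}\ge\frac{h(t)-h(0)}{t}\ge-\frac{\sigma t}{2},\qquad 0<t\le r.
\]
Letting $t\downarrow0$ gives $h(r)\ge h(0)$, which is the claim.
\end{proof}

\begin{definition}
Let $g$ be continuously differentiable on an open convex set $\Omega$. Its gradient is Lipschitz on $\Omega$ with constant $\Gamma\ge0$ if $\|\grad g(y)-P_{xy}\grad g(x)\|\le\Gamma d(x,y)$ for all $x,y\in\Omega$.
\end{definition}

\section{Generalized directional derivatives}\label{sec:dd}
We use the notion of stationarity of \cite{BFO}, and we need nothing about it beyond its definition.

\begin{definition}\label{de:clarke}
Let $f:M\to\mathbb{R}$ be locally Lipschitz on an open convex set $\Omega$. Its generalized directional derivative at $x\in\Omega$ in the direction $v\in T_xM$ is
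\begin{equation}\label{eq:clarke}
f^\circ(x,v):=\limsup_{t\downarrow0,\ y\to x}\frac{f\bigl(\exp_y t(D\exp_x)_{\exp_x^{-1}y}v\bigr)-f(y)}{t},
\end{equation}
and its generalized subdifferential at $x$ is
\[
\partial^\circ f(x):=\{w\in T_xM:\ \langle w,v\rangle\le f^\circ(x,v)\text{ for all }v\in T_xM\}.
\]
The point $x$ is stationary if $0\in\partial^\circ f(x)$.
\end{definition}

The next lemma is \cite[Corollary~3.1]{BFO} without its convexity hypothesis.

\begin{lemma}\label{le:fermat}
Let $f$ and $\Omega$ be as above, $p\in M$ and $\lambda>0$. If $x\in\Omega$ minimizes $f+\lambda\rho_p$, then $\lambda\exp_x^{-1}p\in\partial^\circ f(x)$.
\end{lemma}
\begin{proof}
Let $v\in T_xM$. Keep $y=x$ in \eqref{eq:clarke} and recall that $(D\exp_x)_0$ is the identity. By the minimality of $x$,
\[
f^\circ(x,v)\ge\limsup_{t\downarrow0}\frac{f(\exp_xtv)-f(x)}{t}
\ge-\lambda\lim_{t\downarrow0}\frac{\rho_p(\exp_xtv)-\rho_p(x)}{t}
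=\langle\lambda\exp_x^{-1}p,v\rangle.\qedhere
\]
\end{proof}

\section{Proximal Point Method for Nonconvex Problems}\label{sec:ppm}
This section proves the following result, which is \cite[Theorem~4.1]{BFO}.

\begin{theorem}\label{th:main}
Let $\Omega\subset M$ be open and convex, $T\subset\mathbb{R}$ compact and $q\in M$. Let $\varphi:M\times T\to\mathbb{R}$ and $f:M\to\mathbb{R}$ be related by
\[
f(p)=\max_{\tau\in T}\varphi(p,\tau).
\]
Suppose that $\varphi$ is continuous on $\Omega\times T$, that each $\varphi(\cdot,\tau)$ is continuously differentiable on the closure $\bar\Omega$ and has a gradient that is Lipschitz on $\Omega$ with constant $L_\tau$, and that
\[
L:=\sup_{\tau\in T}L_\tau<+\infty,\qquad -\infty<f^*<f(q),\qquad L_f(f(q))\subset\Omega.
\]
Let $p^0\in L_f(f(q))$ and $L<\lambda_k\le\bar\lambda<+\infty$ for all $k$. Then each subproblem in \eqref{eq:ppm} has exactly one solution, the iterates stay in $L_f(f(q))$, and one of two alternatives occurs:
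\begin{itemize}
\item[i)] the method stops with $p^{k+1}=p^k$ for some $k$, and $p^k$ is stationary for $f$;
\item[ii)] the method does not stop, and every cluster point of $\{p^k\}$ is stationary for $f$.
\end{itemize}
Suppose further that, for some $c\in(f^*,f(q))$ and $\delta>0$,
\begin{itemize}
\item[{\bf h1)}] $U^*:=\{p\in M:f(p)=f^*\}$ is nonempty;
\item[{\bf h2)}] $L_f(c)$ is a convex set on which $f$ is convex;
\item[{\bf h3)}] $\|w\|>\delta$ whenever $p\in L_f(f(q))\setminus L_f(c)$ and $w\in\partial^\circ f(p)$.
\end{itemize}
Then $\{p^k\}$ converges to a point of $U^*$.
\end{theorem}

The hypotheses of the theorem, other than {\bf h1}--{\bf h3}, are in force for the rest of this section. The functions $\varphi(\cdot,\tau)$ enter only through the next lemma. Its last assertion serves only to make Definition~\ref{de:clarke} applicable.

\begin{lemma}\label{le:f}
The function $f$ is lower semicontinuous on $\bar\Omega$, $(-L)$-convex on $\Omega$, and locally Lipschitz on $\Omega$.
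\end{lemma}
\begin{proof}
On $\bar\Omega$, $f$ is a maximum of continuous functions, hence lower semicontinuous. For $\tau\in T$ and a geodesic segment $\gamma$ in $\Omega$, put $u(t):=\varphi(\gamma(t),\tau)$. Since $u'(t)=\langle\grad\varphi(\gamma(t),\tau),\gamma'(t)\rangle$ and $\gamma'$ is a parallel unit field, $u'$ is $L$-Lipschitz. Thus $u'(t)+Lt$ is nondecreasing. So every $\varphi(\cdot,\tau)$, and therefore $f$, is $(-L)$-convex on $\Omega$.

Given $x\in\Omega$, choose $r>0$ with $\bar B(x,2r)\subset\Omega$, and let $K$ bound $|\varphi|$ on the compact set $\bar B(x,2r)\times T$. For any geodesic $\gamma:[0,r]\to M$ starting in $B(x,r)$, the mean value theorem gives $s\in(0,r)$ with $|u'(s)|\le2K/r$, whence $|u'(0)|\le2K/r+Lr$. So every $\varphi(\cdot,\tau)$, and therefore $f$, is Lipschitz with this constant on the convex set $B(x,r)$.
\end{proof}

\begin{corollary}\label{co:wd}
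If $p^k\in L_f(f(q))$, then $F_k:=f+\lambda_k\rho_{p^k}$ has exactly one minimizer over $M$, and it lies in $L_f(f(q))$.
\end{corollary}
\begin{proof}
The set $S:=\{x\in M:F_k(x)\le f(p^k)\}$ contains $p^k$ and lies in $L_f(f(q))\subset\Omega$. It is closed because $F_k$ is lower semicontinuous on $\bar\Omega$, and bounded because $\lambda_k\rho_{p^k}\le f(p^k)-f^*$ on $S$. Hence $F_k$ attains a minimum over $S$, and its minimizers over $S$ and over $M$ are the same. Since $F_k$ is $(\lambda_k-L)$-convex on $\Omega$ and $\lambda_k>L$, Proposition~\ref{pr:growth} gives uniqueness.
\end{proof}

\subsubsection*{Proof of Theorem \ref{th:main}}
\begin{proof}
By Corollary~\ref{co:wd} and induction, the iterates are well defined and lie in $L_f(f(q))$. If the method stops with $p^{k+1}=p^k$, extend the sequence by repeating $p^k$; this is what \eqref{eq:ppm} generates when all later parameters are replaced by $\lambda_k$. We may therefore assume that $p^k$ is defined for every $k$, and both i) and ii) follow once cluster points are shown to be stationary. By the definition of $p^{k+1}$,
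\begin{equation}\label{eq:step}
f(p^{k+1})+\frac{\lambda_k}{2}d^2(p^{k+1},p^k)\le f(z)+\frac{\lambda_k}{2}d^2(z,p^k),\qquad z\in M.
\end{equation}
The choice $z=p^k$ shows that $\{f(p^k)\}$ is nonincreasing.

\medskip\noindent\emph{Cluster points are stationary.}
Let $p^{k_j}\to\bar p$. Lower semicontinuity on $\bar\Omega$ and monotonicity give
\begin{equation}\label{eq:below}
f(\bar p)\le\inf_k f(p^k).
\end{equation}
In particular $\bar p\in L_f(f(q))\subset\Omega$. By \eqref{eq:below} and \eqref{eq:step}, $f(\bar p)\le f(z)+(\bar\lambda/2)d^2(z,p^{k_j})$ for all $z$ and $j$. Letting $j\to\infty$, we obtain
\begin{equation}\label{eq:limit}
f(\bar p)\le f(z)+\frac{\bar\lambda}{2}d^2(z,\bar p),\qquad z\in M.
\end{equation}
Thus $\bar p$ minimizes $f+\bar\lambda\rho_{\bar p}$, and Lemma~\ref{le:fermat} gives $0\in\partial^\circ f(\bar p)$.

\medskip\noindent\emph{The iterates enter $L_f(c)$.}
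Assume {\bf h1}--{\bf h3} from now on. If $p^{k+1}\notin L_f(c)$, then $\lambda_kd(p^{k+1},p^k)>\delta$ by Lemma~\ref{le:fermat} and {\bf h3}. In that case \eqref{eq:step} with $z=p^k$ yields
\begin{equation}\label{eq:drop}
f(p^k)-f(p^{k+1})>\frac{\delta^2}{2\bar\lambda}.
\end{equation}
As $\{f(p^k)\}$ is nonincreasing and bounded below, this happens only finitely often. Let $N$ be the least index such that $p^k\in L_f(c)$ for all $k\ge N$.

\medskip\noindent\emph{The iterates converge.}
Let $k\ge N$ and $z\in U^*\subset L_f(c)$. By {\bf h2} and Remark~\ref{re:rules}, $F_k$ is $\lambda_k$-convex on $L_f(c)$. Proposition~\ref{pr:growth} and $f\le F_k$ give
\[
f(p^{k+1})+\frac{\lambda_k}{2}d^2(z,p^{k+1})\le F_k(z)=f^*+\frac{\lambda_k}{2}d^2(z,p^k),
\]
and therefore
\begin{equation}\label{eq:fejer}
0\le\frac{2}{\bar\lambda}\bigl(f(p^{k+1})-f^*\bigr)\le d^2(z,p^k)-d^2(z,p^{k+1}).
\end{equation}
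So $\{d(z,p^k)\}_{k\ge N}$ is nonincreasing for every $z\in U^*$, and the right side of \eqref{eq:fejer} tends to $0$. Since $U^*\neq\emptyset$, it follows that $\{p^k\}$ is bounded and $f(p^k)\to f^*$. Hence $\{p^k\}$ has a cluster point $p^*$, and $p^*\in U^*$ by \eqref{eq:below}. Now take $z=p^*$. The nonincreasing sequence $\{d(p^*,p^k)\}_{k\ge N}$ has a subsequence tending to $0$, so $p^k\to p^*$.
\end{proof}

\section{Example}\label{sec:ex}
The hypotheses can be met by a nonconvex, nondifferentiable function on any Hadamard manifold of positive dimension. Fix $o\in M$, write $r:=d(\cdot,o)$, and set
\[
\psi:=\ln\frac{4(1+r^2)}{5},\qquad\varphi(p,\tau):=\tau\psi(p),\qquad T:=[0,1],\qquad\Omega:=B(o,3).
\]
Then $f=\max\{0,\psi\}$ and $U^*=\{r\le1/2\}$. The function $\psi$ is smooth, so its Hessian is bounded on $\bar\Omega$ by some $L$, and we may take $L_\tau=\tau L$. Choose $q$ with $r(q)=2$ and $c:=\ln(8/5)$. Then $L_f(f(q))=\{r\le2\}$ and $L_f(c)=\{r\le1\}$.

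Along a geodesic, Theorem~\ref{th:geom} gives $(r^2)''\ge2$ and $|(r^2)'|\le2r$. Hence
\[
\psi''\ge\frac{2(1-r^2)}{(1+r^2)^2},
\]
with equality on geodesics through $o$. Thus {\bf h2} holds, although $f$ is not convex on $L_f(f(q))$. Where $1<r\le2$, the function $f$ is smooth and $\|\grad f\|=2r/(1+r^2)\ge4/5$, so {\bf h3} holds with $\delta=3/4$. For $L<\lambda_k\le\bar\lambda$, the method therefore converges to a minimizer from every $p^0$ with $r(p^0)\le2$.

\section{Final Remarks}\label{sec:fin}
The proof gives somewhat more than Theorem~\ref{th:main} states. Every cluster point satisfies the global inequality \eqref{eq:limit}. The restriction $\lambda_k>L$ is needed only for uniqueness in Corollary~\ref{co:wd}: all other conclusions hold for $0<\lambda_k\le\bar\lambda$ and any choice of minimizers in \eqref{eq:ppm}. Finally, under {\bf h1}--{\bf h3}, summing \eqref{eq:drop} over $0\le k\le N-2$ and \eqref{eq:fejer} over $N\le k<N+m$ gives
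\[
N\le1+\frac{2\bar\lambda\,(f(q)-c)}{\delta^2},\qquad
f(p^{N+m})-f^*\le\frac{\bar\lambda\,d^2(p^N,U^*)}{2m},\quad m\ge1.
\]
So after an explicitly bounded number of steps, the method has the rate known for convex functions \cite{BFM}.

\end{document}
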